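# RECURRENCE OF BASES IN QUADRATIC FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a strictly concave and $g$ a convex quadratic function of $n$ variables, with $g>0$ on a polyhedron given by $m$ inequalities. The parametric algorithm for maximizing $f/g$ follows the optimal basis for $f-\xi g$ as $\xi$ grows. Ibaraki, Ishii, Iwase, Hasegawa and Mine observed that a basis may come back, and they bounded the number of its appearances.

We ask how often many bases can come back together. (i) On the nonnegative orthant, which has $2^n$ bases, the algorithm can take more than $\lfloor n/2\rfloor(2^{n-2}-1)$ iterations, with all but an exponentially small fraction of the bases appearing at least $n/9$ times. (ii) Let $m\le n$, and let the Hessian of $g$ have rank at most $\rho\le n$. For fixed $\delta>0$ and $2^{\delta m}\le w\le(1-\delta)2^m$, the largest possible number of disjoint parameter intervals, each containing at least $w$ different strictly feasible bases, is $\Theta((\rho+1)2^m/w)$. (iii) The known bound for a single basis is exact. The worst-case total number of iterations on the orthant is left between the orders $n2^n$ and $n^22^n$.

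## 1. Introduction

Our subject is the problem

$$QF:\quad \text{maximize } \frac{f(x)}{g(x)}=\frac{\frac12x^tCx+r^tx+s}{\frac12x^tDx+p^tx+q}\quad\text{subject to } Ax\le b. \tag{1.1}$$

Here $A$ is $m\times n$, $C$ is symmetric negative definite, and $D$ is symmetric positive semidefinite. On the feasible set, $g$ is positive everywhere and $f$ is nonnegative somewhere. By Jagannathan [5] and Dinkelbach [1], the optimal ratio $\xi^0$ is the value of $\xi$ at which

$$Q(\xi):\quad\text{maximize } f(x)-\xi g(x)\quad\text{subject to } Ax\le b \tag{1.2}$$

has optimal value zero. Algorithm A of Ibaraki, Ishii, Iwase, Hasegawa and Mine [4] raises $\xi$ from $0$ to $\xi^0$. It spends one iteration on each interval in which a basis of the Kuhn–Tucker system stays feasible.

If $D=0$, each basis is feasible in at most one interval. In general the Hessian of (1.2) moves with $\xi$, and a basis may return. Ritter [9] proved that it returns only finitely often. Theorem 3.3 of [4] shows that a basis with $k$ active constraints is feasible in at most

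$$N(k)=1+k\left\lfloor\frac{n-k+1}{2}\right\rfloor+(m-k)\left\lfloor\frac{n-k}{2}\right\rfloor \tag{1.3}$$

intervals. (This is formula (3.7) of [4], written with floors.)

Long solution paths are well known for a fixed matrix. Murty [7; 8, Chapter 6] showed that a line can pass through all $2^n$ complementary cones, and Fathi [2] gave exponential examples with symmetric positive definite matrices. Gärtner, Jaggi and Maria [3] constructed exponential paths for support vector machines, and Mairal and Yu [6] found the exact worst case for the Lasso. In that setting a path cannot have more pieces than there are bases. None of these results says whether recurrence is confined to a few bases, or whether the path can run through most of the bases again and again.

To make this precise, call an open interval of positive values of $\xi$ a *$w$-sweep* if at least $w$ different bases are strictly feasible at points of it. Let $R(n,m,\rho,w)$ be the largest number of pairwise disjoint $w$-sweeps in any problem $QF$ with $\operatorname{rank}D\le\rho$. We prove that

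$$R(n,m,\rho,w)=\Theta\big((\rho+1)2^m/w\big) \tag{1.4}$$

for $m\le n$, $\rho\le n$ and $2^{\delta m}\le w\le(1-\delta)2^m$, with constants depending only on $\delta>0$. For example, on the orthant the path can run through 99% of all bases $\Theta(n)$ times, and no more often. The construction gives paths with $\Omega(n2^n)$ pieces. To our knowledge, no path on the orthant was known to be longer than the number of bases by an unbounded factor.

Section 2 fixes the notation, and Section 3 shows that (1.3) is exact. Section 4 proves the upper bound in (1.4). Sections 5 and 6 give the constructions, and Section 7 draws the conclusions.

## 2. Bases and their signs

Put $M(\xi)=\xi D-C$ and $c(\xi)=r-\xi p$. For $\xi\ge0$, problem $Q(\xi)$ amounts to minimizing the strictly convex function

$$F(x,\xi)=\tfrac12x^tM(\xi)x-c(\xi)^tx .$$

Its Kuhn–Tucker conditions are

$$M(\xi)x+A^tu=c(\xi),\qquad Ax+y=b, \tag{2.1}$$

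together with $u,y\ge0$ and $u^ty=0$. Our $u$ has the opposite sign to that of [4].

A *basis* is a set $B\subseteq\{1,\dots,m\}$ indexing linearly independent rows of $A$. Its *basic solution* is the unique solution of (2.1) with $y_i=0$ for $i\in B$ and $u_i=0$ for $i\notin B$. Write $h_i^B(\xi)=u_i+y_i$ for this solution. The basis is *feasible* at $\xi$ if all $h_i^B(\xi)\ge0$. It is *strictly feasible*, or *visited*, at $\xi$ if all $h_i^B(\xi)>0$. Let

$$V_B(\xi)=\{i: h_i^B(\xi)<0\}.$$

**Lemma 2.1.** Let $\operatorname{rank}D\le\rho$. Each $h_i^B$ is continuous on $[0,\infty)$, and it either vanishes identically or has at most $\rho+1$ zeros there.

*Proof.* By Cramer's rule, $h_i^B$ is a quotient of determinants whose denominator has no zero in $[0,\infty)$. The numerator is $\det(E_0+\xi E_1)$, where $E_1$ consists of columns of $D$ and the column $-p$, padded with zeros. Its degree is at most $\operatorname{rank}E_1\le\rho+1$. Q.E.D.

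Part (ii) of the next lemma is known for complementarity problems as the injectivity of the outmap of a unique sink orientation [10, 11]. We prove the form needed here.

**Lemma 2.2.** Let $B\ne B'$ be bases and let $\xi\ge0$.

(i) If $B$ is visited at $\xi$, then $B'$ is not feasible at $\xi$.

(ii) If no $h_i^B(\xi)$ and no $h_i^{B'}(\xi)$ is zero, then $V_B(\xi)\ne V_{B'}(\xi)$.

*Proof.* Let $(x,u,y)$ and $(x',u',y')$ be the basic solutions. By (2.1),

$$(x-x')^tM(\xi)(x-x')=(y-y')^t(u-u')=-\sum_{i\in B\triangle B'}h_i^B(\xi)\,h_i^{B'}(\xi). \tag{2.2}$$

If the two sets in (ii) were equal, the right side would be negative, which is impossible.

For (i), suppose that $B'$ is feasible. Then (2.2) gives $x=x'$, so $y=y'$. Since $y_i>0$ outside $B$, we get $B'\subseteq B$. Now $A^t(u-u')=0$ and the rows in $B$ are independent, so $u=u'$. Since $u_i>0$ on $B$, we get $B\subseteq B'$, a contradiction. Q.E.D.

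By (i), Algorithm A must hold the basis $B$ whenever it passes a point at which $B$ is visited. We therefore need no nondegeneracy assumption.

**Remark 2.3.** Our constructions specify only $F$ and the constraints, since $s$ and $q$ do not affect the bases. In each of them the feasible set is nonempty and $g-q$ is bounded below on it. Choose $q$ so that $g>0$ there. For large $s$, the ratio $\xi^0$ then exceeds any prescribed number, so Algorithm A passes through all the visits that we exhibit.

**Remark 2.4.** Say that a square system $u=Lx-c$ has *strict support* $J$ if it has a solution with $x_j>0=u_j$ for $j\in J$ and $x_j=0<u_j$ for $j\notin J$. Positive scalings of rows and variables preserve this property. If $L_{JJ}$ is nonsingular, so do sufficiently small changes of $L$ and $c$, because $x_J=L_{JJ}^{-1}c_J$. This applies in particular when $L$ is triangular with positive diagonal.

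For the constraints $x\ge0$, system (2.1) is $u=M(\xi)x-c(\xi)$, $y=x$. We then call the complement of a basis its *support*. The basis with support $J$ is visited exactly when this system has strict support $J$. Deleting a constraint outside a basis preserves all visits to that basis.

## 3. Recurrence of a single basis

The example of recurrence in [4] has a nonsymmetric matrix $C$. Symmetric data suffice, even to attain (1.3).

**Theorem 3.1.** For all $n,m\ge1$ and $0\le k\le\min(m,n)$, there is a problem $QF$ with $D=I$ in which a basis of size $k$ is feasible in exactly $N(k)$ separate intervals.

*Proof.* Let $\nu=n-k$. Choose $N(k)-1$ disjoint compact intervals of positive length in $(0,\infty)$. Assign $\lfloor(\nu+1)/2\rfloor$ of them to each index $i\le k$, and $\lfloor\nu/2\rfloor$ to each index $i$ with $k<i\le m$. Let $\psi_i$ be the monic polynomial with simple zeros at the endpoints of the intervals assigned to $i$. Expand

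$$\frac{\psi_i(\xi)}{\prod_{l=1}^{\nu}(\xi+l)}=a_i+a_i'\xi+\sum_{l=1}^{\nu}\frac{a_{il}}{\xi+l}. \tag{3.1}$$

For $i>k$ we have $\deg\psi_i\le\nu$, and so $a_i'=0$.

Use variables $x_1,\dots,x_k,z_1,\dots,z_\nu$, and put $e_i=a_i+a_i'\xi+\sum_la_{il}z_l$. The constraints are $x_i\ge0$ for $i\le k$ and $e_i\ge0$ for $i>k$. They do not depend on $\xi$. Let

$$F=\sum_{l=1}^{\nu}\Big(\tfrac12(\xi+l)z_l^2-z_l\Big)+\sum_{i=1}^{k}\Big(\tfrac12(\xi+\Lambda)x_i^2+x_ie_i\Big).$$

Then $D=I$, and $M(0)$ is positive definite for large $\Lambda$. The basis $B=\{1,\dots,k\}$ has $x=0$ and $z_l=1/(\xi+l)$, so $h_i^B$ is the function (3.1) for every $i$. Hence $B$ is infeasible exactly in the interiors of the chosen intervals. Q.E.D.

## 4. An upper bound on the number of sweeps

For $m=n$, Theorem 3.1 lets one basis appear $\Theta(n^2)$ times. Each return uses only two zeros among its $m$ functions $h_i^B$. A large family of bases cannot return so cheaply, because at any given time most of its members violate many conditions.

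Let $H(\mu)=-\mu\log_2\mu-(1-\mu)\log_2(1-\mu)$.

**Theorem 4.1.** Take any problem $QF$ with $m\ge1$ and $\operatorname{rank}D\le\rho$, and let $0<\mu\le\frac12$. Let $I_1,\dots,I_R$ be disjoint open intervals in $(0,\infty)$, and let $W_a$ be the set of bases visited in $I_a$. If $|W_a|\ge2^{mH(\mu)}$ for every $a$, then

$$\sum_{a=1}^{R}|W_a|\le\frac{\rho+1}{2\mu}\,\big|W_1\cup\dots\cup W_R\big|. \tag{4.1}$$

*Proof.* We first note that a family $\mathcal V$ of at least $2^{mH(\mu)}$ distinct subsets of $\{1,\dots,m\}$ has mean size at least $\mu m$. Let $\mu_i$ be the fraction of its members containing $i$, and let $\bar\mu$ be the mean of the $\mu_i$. Subadditivity and concavity of entropy give

$$\log_2|\mathcal V|\le\sum_iH(\mu_i)\le mH(\bar\mu),$$

and hence $\bar\mu\ge\mu$.

Fix $a$. For each $B\in W_a$, choose $\xi_B\in I_a$ at which $B$ is visited. None of the functions $h_i^B$ with $B\in W_a$ vanishes identically. We can therefore choose $\xi^-,\xi^+\in I_a$ at which none of them is zero, with $\xi^-<\xi_B<\xi^+$ for all $B\in W_a$.

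By Lemma 2.2(ii), the sets $V_B(\xi^-)$ are distinct, and so are the sets $V_B(\xi^+)$. Thus

$$\sum_{B\in W_a}\big(|V_B(\xi^-)|+|V_B(\xi^+)|\big)\ge2\mu m|W_a| .$$

If $i\in V_B(\xi^-)$, then $h_i^B$ has a zero in $(\xi^-,\xi_B)$. If $i\in V_B(\xi^+)$, it has one in $(\xi_B,\xi^+)$. So there are at least $2\mu m|W_a|$ triples $(B,i,\xi)$ with $B\in W_a$, $\xi\in I_a$ and $h_i^B(\xi)=0$.

Triples belonging to different intervals are distinct. By Lemma 2.1, their total number is at most $m(\rho+1)|W_1\cup\dots\cup W_R|$. Q.E.D.

**Corollary 4.2.** If $0<\mu\le\frac12$ and $w\ge2^{mH(\mu)}$, then

$$R(n,m,\rho,w)\le\frac{\rho+1}{2\mu}\cdot\frac{2^m}{w}.$$

## 5. Two triangular systems

The first system has Murty's matrix [7]. For integers $0\le k<d$ and a parameter $\sigma$, it is

$$u_j=x_j+2\sum_{i=k+1}^{j-1}x_i+2^{-j}-\sigma,\qquad j=k+1,\dots,d. \tag{5.1}$$

Put $\sigma_k=\sigma$ and $\sigma_j=\sigma_{j-1}-2x_j$.

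**Lemma 5.1.** For every $J\subseteq\{k+1,\dots,d\}$ there is an open subinterval of $(0,2^{-k})$ on which (5.1) has strict support $J$, and which $\sigma\mapsto\sigma_d$ maps affinely onto $(0,2^{-d})$.

*Proof.* Row $j$ reads $u_j=x_j+2^{-j}-\sigma_{j-1}$. If $0<\sigma_{j-1}<2^{-j}$, its complementary solution has $x_j=0<u_j$, and $\sigma_j=\sigma_{j-1}$. If $2^{-j}<\sigma_{j-1}<2^{1-j}$, it has $x_j>0=u_j$, and $\sigma_j=2^{1-j}-\sigma_{j-1}$. Both branches map onto $(0,2^{-j})$, so the claim follows by induction on $j$. Q.E.D.

When enough variables are unconstrained, this already shows that the constant in (4.1) is exact for $\mu=\frac12$.

**Theorem 5.2.** If $m\ge1$ and $n\ge m+\rho$, then $R(n,m,\rho,2^m)=\rho+1$.

*Proof.* The upper bound is Corollary 4.2. For the lower bound we may assume $n=m+\rho$, since further variables can be added to $F$ as separate squares.

By interpolation and partial fractions, there is a function

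$$\sigma(\xi)=a+a'\xi+\sum_{l=1}^{\rho}\frac{a_l}{\xi+l}$$

that takes the values $0$ and $1$ alternately at $\xi=1,\dots,\rho+2$. Replacing $\sigma$ by $1-\sigma$ if necessary, assume $a'\le0$. For $\eta>0$ define the symmetric matrix $P$ by

$$P_{jj}=\eta^j,\qquad P_{ij}=2\eta^{\max(i,j)}\quad(i\ne j). \tag{5.2}$$

Use variables $x\in\mathbb R^m$ and $z\in\mathbb R^\rho$, the constraints $x\ge0$, and

$$F=\tfrac12x^tPx+\sum_{j}\eta^jx_j\Big(2^{-j}-a-a'\xi-\sum_la_lz_l\Big)+\sum_l\Big(\tfrac12(\xi+l)z_l^2-z_l\Big).$$

Here $D$ has rank $\rho$, and $g-q\ge0$ on the feasible set. After symmetric scaling to unit diagonal, $M(0)$ tends to $I$ as $\eta\to0$. It is thus positive definite for small $\eta$.

Divide the row of $x_j$ by $\eta^j$ and let $\eta\to0$. The limit is triangular. It gives $z_l=1/(\xi+l)>0$, followed by (5.1) with $k=0$, $d=m$ and $\sigma=\sigma(\xi)$. By Lemma 5.1, every $J\subseteq\{1,\dots,m\}$ occurs in each of the intervals $(1,2),\dots,(\rho+1,\rho+2)$. Choose one point for each $J$ and each interval. By Remark 2.4, these finitely many visits persist for small $\eta$. Q.E.D.

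This construction reserves $\rho$ variables to produce the oscillation. On the orthant it would supply only $(\rho+1)2^{n-\rho}\le2^n$ visits. To exceed $2^n$, we let the variables that drive one sweep be swept in all the others. For this we use a second system, which is homogeneous and can be started at any position.

Define

$$\phi_0=1,\quad\phi_1=-3,\quad\phi_2=5,\qquad\phi_{j+1}=\phi_{j-1}-\phi_j\quad(j\ge2).$$

For $d\ge2$ and given $z_1,z_2>0$, consider the following system in $z_3,\dots,z_d$:

$$v_j=\sum_{i=1}^{j}\phi_{j-i}z_i,\qquad j=3,\dots,d. \tag{5.3}$$

**Example 5.3.** For $d=4$ the rows are $v_3=z_3-3z_2+5z_1$ and $v_4=z_4-3z_3+5z_2-8z_1$. As $z_2/z_1$ passes through $(\frac32,\frac85)$, $(\frac85,\frac53)$, $(\frac53,\frac74)$ and $(\frac74,2)$, the strict support is $\{4\}$, $\emptyset$, $\{3\}$ and $\{3,4\}$.

In general, (5.3) carries out the subtractive Euclidean algorithm.

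**Lemma 5.4.** For every $J\subseteq\{3,\dots,d\}$ there is a nonempty open subinterval of $(\frac32,2)$ such that (5.3) has strict support $J$ whenever $z_2/z_1$ lies in it.

*Proof.* Let $\alpha_0=\beta_0=0$ and

$$\alpha_j=\beta_{j-1}-\alpha_{j-1}+2z_j,\qquad\beta_j=\alpha_{j-1}-z_j .$$

The linear map $E(\alpha,\beta)=(\beta-\alpha,\alpha)$ satisfies $E^2=I-E$. The form $\beta-\alpha$ has the value $-3$ at $(2,-1)$ and the value $5$ at $E(2,-1)=(-3,2)$. Hence the coefficient of $z_i$ in $\beta_{j-1}-\alpha_{j-1}$ is $\phi_{j-i}$ for $i<j$, and row $j$ reads

$$v_j=z_j+\beta_{j-1}-\alpha_{j-1}.$$

We have $(\alpha_2,\beta_2)=(2z_2-3z_1,\;2z_1-z_2)$. For $z_2/z_1\in(\frac32,2)$ both entries are positive, and $\alpha_2/\beta_2$ runs monotonically over $(0,\infty)$.

Suppose that $\alpha_{j-1},\beta_{j-1}>0$, and let $\tau=\alpha_{j-1}/\beta_{j-1}$. If $\tau>1$, the complementary solution has $z_j>0=v_j$, and $(\alpha_j,\beta_j)=(\alpha_{j-1}-\beta_{j-1},\beta_{j-1})$. If $\tau<1$, it has $z_j=0<v_j$, and $(\alpha_j,\beta_j)=(\beta_{j-1}-\alpha_{j-1},\alpha_{j-1})$. The new entries are positive, and their ratio is $\tau-1$ or $1/\tau-1$, respectively. Both branches are homeomorphisms onto $(0,\infty)$, so the claim follows by induction. Q.E.D.

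**Remark 5.5.** In both lemmas the intervals are nested. The two intervals for supports that differ only in $d$ arise by splitting one interval of the system without row $d$.

## 6. Repeated sweeps on the orthant

Let the constraints be $x\ge0$, and fix an integer $\kappa$ with $1\le\kappa\le n/2$. Write $\bar k=n+1-k$.

The construction works as follows. The matrix $C$ carries system (5.1), and $D$ carries system (5.3). As $\xi$ grows, the pairs $\{1,\bar1\},\{2,\bar2\},\dots$ pass in turn from the control of $C$ to that of $D$. While $x_k$ is being pushed towards zero, it drives $x_{k+1},\dots,x_{\bar k}$ through all their supports. Each time $x_{\bar k}$ rises or falls, the ratio $x_{\bar k}/x_k$ drives all the earlier pairs through all their supports.

Define the *level* $\ell(j)=\min(j,n+1-j)$. For $\ell(j)\le\kappa$, let $\pi(j)$ be the position of $j$ in the list

$$\kappa,\ \bar\kappa,\ \kappa-1,\ \overline{\kappa-1},\ \dots,\ 1,\ \bar1 .$$

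Put $\gamma_k=1$ and $\gamma_{\bar k}=2^n$ for $k\le\kappa$. Let $\eta>0$ and $\varepsilon=\eta^{n^2}$. With $P$ the $n\times n$ matrix (5.2), the data are

$$C=-P,\qquad r_j=(1-2^{-j})\eta^j,\qquad p=0, \tag{6.1}$$

$$D_{ij}=\gamma_i\gamma_j\,\phi_{|\pi(i)-\pi(j)|}\;\eta^{\,n\max(\pi(i),\pi(j))}\;\varepsilon^{\,\ell(i)+\ell(j)}\qquad(\ell(i),\ell(j)\le\kappa). \tag{6.2}$$

All other entries of $D$ are zero.

**Lemma 6.1.** For small $\eta$, $C$ is negative definite, and $D$ is positive semidefinite of rank $2\kappa$.

*Proof.* Scale $P$ and the block (6.2) symmetrically to unit diagonal. Their off-diagonal entries become $2\eta^{|i-j|/2}$ and $\phi_{|\pi(i)-\pi(j)|}\eta^{n|\pi(i)-\pi(j)|/2}$, respectively. These tend to zero. Q.E.D.

**Lemma 6.2.** Fix $k\le\kappa$ and $\theta>0$, and let

$$\xi=\theta\omega_k,\qquad\omega_k=\eta^{\,k-n\pi(k)}\varepsilon^{-2k}.$$

After positive scalings of rows and variables, the system $u=M(\xi)x-r$ converges as $\eta\to0$ to

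$$U_k=(1+\theta)X_k-1+2^{-k}, \tag{6.3}$$

$$U_i=X_i+2\sum_{j=k+1}^{i-1}X_j+2^{-i}-(1-2X_k)\qquad(k<i\le\bar k), \tag{6.4}$$

$$U_i=\sum_{j:\ \pi(k)\le\pi(j)\le\pi(i)}\phi_{\pi(i)-\pi(j)}\,\gamma_jX_j\qquad(\ell(i)<k). \tag{6.5}$$

*Proof.* Write $a_+=\max(a,0)$, and substitute $x_j=\varepsilon^{(k-\ell(j))_+}X_j$. The coefficient of $X_j$ in $u_i$ is the sum of the *$P$-term*

$$P_{ij}\,\varepsilon^{(k-\ell(j))_+}$$

and, when $\ell(i),\ell(j)\le\kappa$, the *$D$-term*

$$\theta\gamma_i\gamma_j\,\phi_{|\pi(i)-\pi(j)|}\;\eta^{\,k+n(\max(\pi(i),\pi(j))-\pi(k))}\;\varepsilon^{\,\ell(i)-k+(\ell(j)-k)_+}.$$

Divide row $i$ by

$$\eta^i\quad\text{if }\ell(i)\ge k,\qquad\qquad\theta\gamma_i\,\eta^{\,k+n(\pi(i)-\pi(k))}\varepsilon^{\,\ell(i)-k}\quad\text{if }\ell(i)<k.$$

Every term, including the one from $r_i$, is now a constant times $\eta^a\varepsilon^e$, with integers $a$ and $e\ge0$. All indices and positions lie in $\{1,\dots,n\}$, so $a\ge(1-n)+n(1-n)=1-n^2$. Hence every term with $e\ge1$ tends to zero. It remains to examine the terms with $e=0$.

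*Rows with $\ell(i)\ge k$, that is, $k\le i\le\bar k$.* The constant term is $-1+2^{-i}$. A $P$-term has $e=0$ only for $k\le j\le\bar k$, and then $a=\max(i,j)-i$. Its limit is $2$ for $j<i$, $1$ for $j=i$, and $0$ for $j>i$.

A $D$-term has $e=0$ only if $i\in\{k,\bar k\}$ and $\ell(j)\le k$. The latter condition means $\pi(j)\ge\pi(k)$. For $i=k$ we get $a=n(\pi(j)-\pi(k))$, so only $j=k$ survives, with coefficient $\theta$. For $i=\bar k$ we have $\pi(\bar k)=\pi(k)+1$, so $a\ge k-\bar k+n>0$ and nothing survives. This gives (6.3) and (6.4).

*Rows with $\ell(i)<k$.* The constant term and all $P$-terms have $e\ge k-\ell(i)\ge1$. The $D$-term has become

$$\gamma_j\,\phi_{|\pi(i)-\pi(j)|}\;\eta^{\,n(\pi(j)-\pi(i))_+}\;\varepsilon^{(\ell(j)-k)_+}.$$

It survives exactly when $\pi(k)\le\pi(j)\le\pi(i)$. This gives (6.5). Q.E.D.

The limit system is triangular with positive diagonal in the order

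$$k,\ k+1,\ \dots,\ \bar k,\quad k-1,\ \overline{k-1},\ \dots,\ 1,\ \bar1 . \tag{6.6}$$

**Lemma 6.3.** For every $J$ with $\{k,\bar k\}\subseteq J\subseteq\{1,\dots,n\}$, there is $\theta>0$ for which (6.3)–(6.5) has strict support $J$.

*Proof.* For $\sigma\in(0,2^{-k})$ put

$$\theta=\frac{1-2^{1-k}+\sigma}{1-\sigma}.$$

This is positive and increasing in $\sigma$. Row (6.3) is solved by $U_k=0$ and $X_k=(1-\sigma)/2\in(\frac14,\frac12)$. The rows (6.4) then form system (5.1) with $d=\bar k$.

Restrict $\sigma$ to the interval that Lemma 5.1 gives for $J\cap\{k+1,\dots,\bar k\}$. Since $\bar k\in J$, we have $X_{\bar k}=2^{-\bar k}-\sigma_{\bar k}$ there. So $X_{\bar k}$ runs affinely over $(0,2^{-\bar k})$. The ratio

$$\lambda=2^nX_{\bar k}/X_k$$

is a quotient of affine functions of $\sigma$. It tends to $0$ at one end of the interval, and to at least $2^{n-\bar k+1}\ge2$ at the other. It therefore passes monotonically through all of $(\frac32,2)$.

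For $\ell(j)\le k$, put $z_{\pi(j)-\pi(k)+1}=\gamma_jX_j$. The rows (6.5) become system (5.3) with $d=2k$ and $z_2/z_1=\lambda$. By Lemma 5.4, we can choose $\lambda$, and hence $\sigma$, so that these rows have the support prescribed by $J$. Q.E.D.

**Theorem 6.4.** For $1\le\kappa\le n/2$ there is a problem $QF$ with constraints $x\ge0$, $p=0$ and $\operatorname{rank}D=2\kappa$ that has the following property. There are disjoint open intervals $I_1,\dots,I_\kappa$ in $(0,\xi^0)$ such that each of the $2^{n-2}$ bases whose support contains $\{k,\bar k\}$ is visited in $I_k$.

*Proof.* For each $k$ and each $J\supseteq\{k,\bar k\}$, fix a value $\theta_{k,J}$ from Lemma 6.3. These finitely many numbers do not depend on $\eta$. By Lemma 6.2 and Remark 2.4, for all small $\eta$ the basis with support $J$ is visited at the *test point* $\theta_{k,J}\,\omega_k$.

Since $n\ge2$, the ratio $\omega_{k+1}/\omega_k=\eta^{1+2n-2n^2}$ tends to infinity. So for small $\eta$, all test points for $k$ precede all those for $k+1$, and the groups lie in disjoint intervals. Lemma 6.1 and Remark 2.3 complete the proof. Q.E.D.

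**Remark 6.5.** The data can be taken rational, with length polynomial in $n$. Start from $\alpha_d/\beta_d=1$ and invert the branches in Lemmas 5.4 and 5.1. This gives rational values $\theta_{k,J}$ with $O(n)$ bits. By Cramer's rule, each quantity required to be positive in the scaled system is then a quotient of polynomials in $\eta$. These polynomials have integer coefficients of $O(n^2)$ bits and nonzero constant terms. Thus $\eta=2^{-c_0n^2}$, for a sufficiently large integer constant $c_0$, preserves all their signs. It also suffices for Lemma 6.1 and for separating the groups of test points.

**Remark 6.6.** Because $p=0$, the path in Theorem 6.4 is a regularization path of nonnegative least squares, with a penalty of the form $\xi\|Lx\|^2$. If a bounded feasible set is wanted, a sufficiently large bound on $\sum_jx_j$ can be added without losing any of the visits at the test points.

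## 7. The number of sweeps and of iterations

**Theorem 7.1.** Fix $\delta\in(0,1)$. For $1\le m\le n$, $0\le\rho\le n$ and integers $w$ with $2^{\delta m}\le w\le(1-\delta)2^m$,

$$R(n,m,\rho,w)=\Theta\big((\rho+1)2^m/w\big),$$

where the constants depend only on $\delta$.

*Proof.* The upper bound is Corollary 4.2 with $H(\mu)=\delta$.

For the lower bound, note that different bases are visited at different points. So a $w'$-sweep with $w'\ge w$ can be cut into $\lfloor w'/w\rfloor\ge w'/(2w)$ disjoint $w$-sweeps. Theorem 5.2 with rank zero therefore gives $R\ge\max(1,2^{m-1}/w)$. This settles the case $\rho\le1$.

Let $\rho\ge2$ and $\kappa=\lfloor\rho/2\rfloor\ge(\rho+1)/4$. Take the problem of Theorem 6.4 and delete the constraints $x_j\ge0$ for $j>m$. Every basis $B\subseteq\{1,\dots,m\}$ disjoint from $\{k,\bar k\}$ is still visited in $I_k$. If $w\le2^{m-2}$, cutting these intervals gives $R\ge\kappa2^{m-3}/w$.

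If $w>2^{m-2}$, let $\nu$ be the least positive integer with $(3/4)^\nu\le\delta$. The pairs $\{k,\bar k\}$ are disjoint, so a uniformly random $B$ meets all of $\nu$ given pairs with probability at most $\delta$. Hence the interval spanned by $\nu$ consecutive intervals $I_k$ is a $w$-sweep. Thus $R\ge\max(1,\lfloor\kappa/\nu\rfloor)\ge\kappa/(2\nu)$. This suffices, because $2^m/w<4$. Q.E.D.

**Corollary 7.2.** For every $n\ge2$ there is a problem $QF$ with constraints $x\ge0$ on which Algorithm A, started at $\xi=0$, takes at least

$$\lfloor n/2\rfloor\,(2^{n-2}-1)+1$$

iterations. For $n\ge10$ this exceeds the number $2^n$ of bases. In the same problem, all but a fraction $e^{-\Omega(n)}$ of the bases appear in at least $n/9$ separate intervals.

*Proof.* Use Theorem 6.4 with $\kappa=\lfloor n/2\rfloor$. By Lemma 2.2(i), the basis changes at least $2^{n-2}-1$ times in each $I_k$.

Discard the at most $\kappa$ bases that own the last test point of some $I_k$. For every other basis, any two of its test points are separated by a point at which it is infeasible. Its number of appearances is therefore at least the number of pairs $\{k,\bar k\}$ in its support. For a uniformly random support, this number is binomial with parameters $\kappa$ and $\frac14$, and its mean is at least $(n-1)/8$. By Hoeffding's inequality, it is below $n/9$ with probability $e^{-\Omega(n)}$. Q.E.D.

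The order of the number of changes in a single variable can also be determined. Let $x(\xi)$ be the optimal solution of $Q(\xi)$. A *switch* of $x_j$ is a boundary point in $(0,\infty)$ of the set $\{\xi:x_j(\xi)>0\}$.

**Corollary 7.3.** Among problems with constraints $x\ge0$ and $\operatorname{rank}D\le\rho\le n$, the largest possible number of switches of one variable is $\Theta((\rho+1)2^n)$.

*Proof.* The function $x(\xi)$ is continuous, since it agrees with a basic solution on each of finitely many closed sets covering $[0,\infty)$. At a switch, $x_j=0$. Moreover, some basis $B$ with $j\notin B$ is feasible, with $x_j>0$, along a sequence converging to the switch. So the switch is a zero of a function $h_j^B$ that does not vanish identically. By Lemma 2.1 there are at most $(\rho+1)2^{n-1}$ switches.

For the lower bound, first let $\rho\ge4$ and use Theorem 6.4 with $\kappa=\lfloor\rho/2\rfloor$. For $k\ge2$, the index $n=\bar1$ is last in (6.6). Group the supports containing $\{k,\bar k\}$ into $2^{n-3}$ pairs that differ only in $n$. By Remark 5.5 and the monotonicity in the proof of Lemma 6.3, the two values $\theta_{k,J}$ of a pair lie in a common interval, on which the limit system without its last row has one fixed strict support. These intervals are disjoint for different pairs, because a triangular system with positive diagonal has only one complementary solution. Each pair therefore gives its own switch of $x_n$, and there are at least $(\kappa-1)2^{n-3}$ switches.

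For $\rho<4$, the same argument applied to Theorem 5.2, with rank zero and $m=n$, gives $2^{n-1}$ switches. Q.E.D.

The total number of iterations is not determined here. On the orthant, Corollary 7.2 gives $\Omega(n2^n)$, while summing (1.3) over all bases gives $O(n^22^n)$. Theorem 4.1 shows that this gap cannot be closed by adding further sweeps. A path with more than order $n2^n$ pieces would have to gain them by revisiting bases within a sweep.
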